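\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\val}{\mathit{val}}
\newcommand{\GSM}{\mathit{GSM}}
\newcommand{\ASP}{\mathrm{ASP}}
\newcommand{\COUNT}{\textsc{count}}
\newcommand{\tM}{\mathrm{M}}
\newcommand{\tC}{\mathrm{C}}
\newcommand{\tN}{\mathrm{N}}

\title{Complexity of GZ-Aggregates in Answer Set Programming\\ by a Single Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alviano and Leone classified the complexity of coherence testing and cautious reasoning under Gelfond and Zhang's semantics for aggregates.
Their classification covers sixteen classes of propositional programs with nonempty rule heads and polynomial-time computable aggregates.
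This paper gives a simpler proof of the whole classification.
All lower bounds come from one encoding of quantified circuits, a variant of the saturation program of Eiter and Gottlob, whose correctness is checked once.
No translation between classes of programs is needed, and no complexity result about logic programs is assumed.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by rules whose stable models represent its solutions \cite{GL91}.
Aggregates let the body of a rule test a whole set of atoms, for instance by counting the true ones.
Their meaning is debated when the set contains the atom being defined, as in
\[
  w \leftarrow \COUNT[w] \geq 0. \tag{$*$}
\]
The body of $(*)$ always holds, so the semantics of \cite{FPL11,Fer11} treat the rule as the fact $w$.
Gelfond and Zhang \cite{GZ14} regard it as a vicious circle.
Their stable models, called \emph{G-stable models} below, must satisfy the rule but cannot use it to justify $w$.

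Alviano and Leone \cite{AL15} determined the complexity of two tasks under this semantics: \emph{coherence testing} (is there a G-stable model?) and \emph{cautious reasoning} (does a given atom belong to all of them?).
They considered propositional programs with nonempty heads and polynomial-time computable aggregates, in every combination of negation, disjunction and aggregate type.
The outcome is Table~\ref{tab:main}.
Its most striking entry says that coherence testing is $\Sigma^P_2$-complete for disjunctive programs with monotone aggregates and no negation.

Their proof of the lower bounds has two layers.
Hardness theorems for aggregate-free programs are imported first.
They are then transferred by three translations that eliminate negation, one for each type of aggregate, and each translation is shown to preserve G-stable models.
A further reduction gives P-hardness.

The proof in this paper has one layer.
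The point is that negation need not be simulated.
A hardness proof uses it only to choose between two atoms, and to demand that an atom be true without justifying it.
Rule $(*)$, which \cite{AL15} uses for P-hardness, does the second job directly, and disjunction does the first.
With this in mind, one program schema can be written for negation and all three types of aggregate.
It is verified once, by the saturation argument that already underlies the aggregate-free case \cite{EG95}.
Since it encodes circuits, the lower bounds for NP, co-NP and P follow by leaving quantifier blocks empty.
The only external facts used are the classical completeness results for Boolean formulas and circuits.
All proofs are in the appendix.

\section{Background}\label{sec:background}

The language and the semantics are those of \cite{AL15}.

\paragraph{Syntax.}
Atoms are taken from a finite set $\mathcal{U}$.
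An \emph{aggregate} $A$ consists of a set $\dom(A) \subseteq \mathcal{U}$ and a Boolean function on the subsets of $\dom(A)$.
A \emph{literal} is an atom, an aggregate, or a \emph{negative literal}, that is, an atom under one or more negation signs $\naf$.
A \emph{program} is a finite set of \emph{rules}
\[
  p_1 \vee \cdots \vee p_m \leftarrow l_1, \ldots, l_n \qquad (m \geq 1,\ n \geq 0).
\]
The atoms $p_i$ form the head $H(r)$ of such a rule $r$, and the literals $l_j$ form its body $B(r)$.

\paragraph{Semantic notions.}
An \emph{interpretation} $I \subseteq \mathcal{U}$ satisfies the atoms it contains.
It satisfies $\naf l$ if it does not satisfy $l$, and an aggregate $A$ if $A$ is true on $I \cap \dom(A)$.
It satisfies a body if it satisfies all its literals, and a rule $r$ if it meets $H(r)$ or does not satisfy $B(r)$.
Satisfaction is written $\models$, and a \emph{model} of a program satisfies all its rules.

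An aggregate is \emph{monotone} if the interpretations satisfying it are closed under supersets.
It is \emph{convex} if it holds in $J$ whenever it holds in some $I \subseteq J$ and in some $K \supseteq J$, and it is \emph{non-convex} otherwise.
For a comparison $\odot$, the aggregate $\COUNT[p_1,\ldots,p_n] \odot k$ has domain $\{p_1,\ldots,p_n\}$ and compares the number of true atoms in this domain with $k$.

\paragraph{G-stable models.}
The \emph{reduct} $G(\Pi,I)$ keeps the rules of $\Pi$ whose bodies hold in $I$, deletes their negative literals, and replaces each aggregate $A$ in them by the atoms of $I \cap \dom(A)$.
A model $I$ of $\Pi$ is \emph{G-stable}, written $I \in \GSM(\Pi)$, if no proper subset of $I$ satisfies $G(\Pi,I)$.

A model $I$ of $\Pi$ meets every head in $G(\Pi,I)$.
It therefore satisfies the reduct, and still does so after losing an atom that occurs in no head.
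Hence \emph{G-stable models contain only head atoms}.

\begin{example}\label{ex:filter}
An interpretation satisfies $(*)$ exactly when it contains $w$, and then $(*)$ reduces to the tautology $w \leftarrow w$.
Adding $(*)$ to any program $\Pi$ therefore leaves precisely those G-stable models of $\Pi$ that contain $w$.
\hfill$\blacksquare$
\end{example}

\paragraph{Computational problems.}
\emph{G-coherence testing} asks, given $\Pi$, whether $\GSM(\Pi) \neq \emptyset$.
\emph{G-cautious reasoning} asks, given $\Pi$ and an atom $p$, whether $p$ lies in every member of $\GSM(\Pi)$.

Reductions start from \emph{quantified circuits} $\Phi = \exists X \forall Y \varphi$.
Here $X$ and $Y$ are disjoint sets of variables, and $\varphi$ is an acyclic circuit of AND and OR gates with output gate $w$.
It has two inputs $v$ and $\bar v$ for each $v \in X \cup Y$.
Gates of fan-in zero serve as constants.
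An \emph{assignment} to a set $V$ of variables is a set formed by picking one of $v,\bar v$ for each $v \in V$.
For a set $S$ of inputs, $\val(S)$ consists of $S$ and the gates that evaluate to true when exactly the inputs in $S$ are true.
$\Phi$ is \emph{true} if there is an assignment $\sigma$ to $X$ such that $w \in \val(\sigma \cup \tau)$ for all assignments $\tau$ to $Y$.

Formulas in conjunctive or disjunctive normal form are circuits of this kind.
Under logarithmic-space reductions, deciding whether $\Phi$ is true is $\Sigma^P_2$-complete in general \cite{Sto76,Wra76}.
It is NP-complete if $Y = \emptyset$ and co-NP-complete if $X = \emptyset$ \cite{Coo71}.
If $X = Y = \emptyset$, it is the P-complete monotone circuit value problem \cite{Gol77}.

\section{Complexity}\label{sec:complexity}

The symbols $\tM$, $\tC$ and $\tN$ stand for monotone, convex and non-convex aggregates.
For a list $L$ drawn from $\naf,\vee,\tM,\tC,\tN$, the class $\ASP(L)$ consists of the programs that use none of the unlisted constructs; the empty list is written $-$.
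As in \cite{AL15}, the aggregates of an input program are assumed to be computable in polynomial time, and their domains are part of the input.
Theorems~\ref{thm:coherence} and~\ref{thm:cautious} establish the two halves of Table~\ref{tab:main}.
Together they cover Theorems~1--8 of \cite{AL15}, as well as the aggregate-free row and the general upper bounds, which are quoted there.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccccc}
\toprule
 & \multicolumn{4}{c}{\textsc{coherence testing}} & \multicolumn{4}{c}{\textsc{cautious reasoning}}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-9}
 & $\{\}$ & $\{\naf\}$ & $\{\vee\}$ & $\{\naf,\vee\}$ & $\{\}$ & $\{\naf\}$ & $\{\vee\}$ & $\{\naf,\vee\}$\\
\midrule
--- & $\mathbf{K}$ & NP & $\mathbf{K}$ & $\Sigma^P_2$ & P & co-NP & co-NP & $\Pi^P_2$\\
M & P & NP & $\Sigma^P_2$ & $\Sigma^P_2$ & P & co-NP & $\Pi^P_2$ & $\Pi^P_2$\\
C & NP & NP & $\Sigma^P_2$ & $\Sigma^P_2$ & co-NP & co-NP & $\Pi^P_2$ & $\Pi^P_2$\\
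N & NP & NP & $\Sigma^P_2$ & $\Sigma^P_2$ & co-NP & co-NP & $\Pi^P_2$ & $\Pi^P_2$\\
\bottomrule
\end{tabular}
\caption{The classification of Alviano and Leone. Rows give the permitted aggregates, and columns the other permitted constructs. $\mathbf{K}$ means that the answer is always yes. Every other entry means completeness under logarithmic-space reductions.}
\label{tab:main}
\end{table}

\subsection{Complexity of Coherence Testing}

The upper bounds rest on two simple facts.
The first compares a negation-free rule with its reduct.

\begin{lemma}\label{lem:reduct}
Let $J \subseteq I$, and let $r$ be a negation-free rule.
If $J \models r$ then $J \models G(\{r\},I)$, and the converse holds if $r$ is also aggregate-free.
Consequently, the G-stable models of a negation-free program are minimal models of it, and in $\ASP(\vee)$ the two notions coincide.
\end{lemma}

The second follows by forward chaining, which applies both to programs in $\ASP(\tM)$ and to reducts of disjunction-free programs.

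\begin{lemma}\label{lem:check}
Assume polynomial-time computable aggregates.
Deciding whether $I \in \GSM(\Pi)$ is in co-NP, and is in P for disjunction-free $\Pi$.
For $\Pi$ in $\ASP(\tM)$, the set $\GSM(\Pi)$ can be computed in polynomial time.
\end{lemma}

For the lower bounds, each of the constructs $\naf,\tC,\tN,\tM$ is represented by one literal.

\begin{definition}\label{def:guard}
Let $\bot$ be a reserved atom, never used in a head.
For an atom $p \neq \bot$ and $T \in \{\naf,\tC,\tN,\tM\}$, the \emph{guard} $p^T$ is the literal shown below.
The last two columns give its behavior in an interpretation $I$ with $\bot \notin I$.
\begin{center}
\begin{tabular}{clll}
\toprule
$T$ & $p^T$ & if $p \notin I$ & if $p \in I$\\
\midrule
$\naf$ & $\naf p$ & true, reduces to $\emptyset$ & false\\
$\tC$ & $\COUNT[p] \leq 0$ & true, reduces to $\emptyset$ & false\\
$\tN$ & $\COUNT[p,\bot] \neq 1$ & true, reduces to $\emptyset$ & false\\
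$\tM$ & $\COUNT[p] \geq 0$ & true, reduces to $\emptyset$ & true, reduces to $\{p\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

Each guard has the type its name indicates.
In particular, $p^{\tN}$ is non-convex because it holds in $\emptyset$ and $\{p,\bot\}$ but not in $\{p\}$.

\begin{definition}\label{def:program}
Let $\Phi = \exists X \forall Y \varphi$ be a quantified circuit with output $w$, and regard its inputs and gates as atoms other than $\bot$.
For $T \in \{\naf,\tC,\tN,\tM\}$, the program $\Pi_T(\Phi)$ has the following rules:
\begin{align}
&\begin{cases}
 g \leftarrow h_1,\ldots,h_k & \text{if } g = \mathrm{AND}(h_1,\ldots,h_k)\\
 g \leftarrow h_1;\ \ldots;\ g \leftarrow h_k & \text{if } g = \mathrm{OR}(h_1,\ldots,h_k)
\end{cases}
&& \text{for each gate } g, \label{r:gate}\\[2pt]
&\quad y \vee \bar y \leftarrow{};\quad y \leftarrow w;\quad \bar y \leftarrow w
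&& \text{for each } y \in Y, \label{r:forall}\\[2pt]
&\begin{cases}
 x \vee \bar x \leftarrow & \text{if } T = \tM\\
 x \leftarrow \bar x^{\,T};\quad \bar x \leftarrow x^T & \text{if } T \neq \tM
\end{cases}
&& \text{for each } x \in X, \label{r:exists}\\[2pt]
&\quad w \leftarrow w^T. \label{r:demand}
\end{align}
\end{definition}

Rules \eqref{r:gate} evaluate the circuit, and rules \eqref{r:exists} choose values for $X$.
Rule \eqref{r:demand} demands $w$ without justifying it.
Rules \eqref{r:forall} then put all atoms $y,\bar y$ into the model, so that any assignment to $Y$ falsifying the circuit yields a smaller model of the reduct.

\begin{example}
Let $\Phi = \exists x \forall y\, \varphi$, where $\varphi$ is the single gate $w = \mathrm{OR}(x,y)$.
Then $\Pi_{\tM}(\Phi)$ consists of $(*)$ and
\[
 w \leftarrow x;\quad w \leftarrow y;\quad y \vee \bar y \leftarrow{};\quad y \leftarrow w;\quad \bar y \leftarrow w;\quad x \vee \bar x \leftarrow{}.
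\]
The model $\{x,y,\bar y,w\}$ is G-stable.
The model $\{\bar x,y,\bar y,w\}$ is not, because the falsifying assignment $\{\bar x,\bar y\}$ satisfies its reduct.
That assignment is not G-stable either, since it violates $(*)$.
\hfill$\blacksquare$
\end{example}

\begin{lemma}\label{lem:main}
For each $T \in \{\naf,\tC,\tN,\tM\}$, the program $\Pi_T(\Phi)$ has a G-stable model if and only if $\Phi$ is true.
\end{lemma}

Every lower bound for coherence testing is now obtained by looking at which constructs occur in $\Pi_T(\Phi)$.

\begin{theorem}\label{thm:coherence}
For the programs of Section~\ref{sec:background} with polynomial-time computable aggregates, G-coherence testing has the complexity shown in the left half of Table~\ref{tab:main}.
\end{theorem}

\subsection{Complexity of Cautious Reasoning}

The same program serves for cautious reasoning.
Querying $\bot$ complements coherence testing, which settles the lower bounds for thirteen of the sixteen classes.
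For the other three, $\ASP(-)$, $\ASP(\tM)$ and $\ASP(\vee)$, one takes $X = \emptyset$, drops rule \eqref{r:demand}, and queries $w$.

\begin{theorem}\label{thm:cautious}
For the programs of Section~\ref{sec:background} with polynomial-time computable aggregates, G-cautious reasoning has the complexity shown in the right half of Table~\ref{tab:main}.
\end{theorem}

\section{Related Work}

The classification is due to Alviano and Leone \cite{AL15}, and several ingredients above are theirs.
The convex and non-convex guards come from their Definition~2.
Rule $(*)$ is the gadget of their P-hardness proof (Theorem~4), and they point out that monotone aggregates can express integrity constraints.
The query $\bot$ and the algorithms for disjunction-free programs are also taken from their paper.

The difference lies in the route to hardness.
For $\ASP(\vee,\tM)$, they simulate negation by a fresh atom and a guarded disjunctive rule for each negated atom.
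They then match the G-stable models of the two programs in both directions (their Lemma~3), and apply the theorem of Eiter and Gottlob.
Here the simulation is replaced by the observation in Example~\ref{ex:filter}.
Moreover, Lemma~\ref{lem:main} makes their other two translations, their separate P-hardness argument and the imported hardness theorems unnecessary.
Their translations do carry information beyond Table~\ref{tab:main}, because they preserve all G-stable models.
That property is not reproved here, nor are their compilations into the semantics of \cite{FPL11,Fer11}.

Rules \eqref{r:forall} and the saturation argument in the proof of Lemma~\ref{lem:main} are due to Eiter and Gottlob \cite{EG95}, whose reduction uses $w \leftarrow \naf w$ as its only rule with negation.
Truszczy\'nski \cite{Tru11} notes that a constraint can take the place of that rule.
Choosing between two atoms by mutual negation and evaluating a monotone circuit by Horn rules are standard devices.
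NP-completeness for $\ASP(\naf)$ goes back to \cite{MT91}.
What this paper adds is the combination of these devices into one reduction with one correctness proof.

Gelfond and Zhang \cite{GZ14} observed that a rule defining an atom through an aggregate over that atom either becomes a tautology or causes inconsistency.
They also proved the general $\Pi^P_2$ bound, and an antichain property closely related to Lemma~\ref{lem:reduct}.
Among later works, Cabalar et al.\ \cite{CFSS19} represent GZ-aggregates by propositional formulas, and the survey \cite{AFG23} compares the complexity of several aggregate semantics on disjunction-free programs.

\section{Conclusion}

For propositional programs with nonempty heads and polynomial-time computable aggregates, all of Table~\ref{tab:main} follows from guessing and checking, forward chaining, and one encoding of quantified circuits.
The encoding also explains the shape of the coherence table.
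Negation and every type of aggregate can demand an atom, which gives P-hardness.
The ability to choose, supplied by any non-monotone guard, raises this to NP-hardness.
Disjunction supplies both choice and saturation, so together with any of the four guards it gives $\Sigma^P_2$-hardness.

\begin{thebibliography}{99}

\bibitem{AFG23}
M.~Alviano, W.~Faber, and M.~Gebser.
Aggregate semantics for propositional answer set programs.
\emph{Theory and Practice of Logic Programming} 23(1), 2023. arXiv:2109.08662.

\bibitem{AL15}
M.~Alviano and N.~Leone.
Complexity and compilation of GZ-aggregates in answer set programming.
\emph{Theory and Practice of Logic Programming} 15(4--5), 2015. arXiv:1507.03922.

\bibitem{CFSS19}
P.~Cabalar, J.~Fandinno, T.~Schaub, and S.~Schellhorn.
Gelfond-Zhang aggregates as propositional formulas.
\emph{Artificial Intelligence} 274, 26--43, 2019.

\bibitem{Coo71}
S.~A. Cook.
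The complexity of theorem-proving procedures.
In \emph{Proceedings of STOC}, 151--158, 1971.

\bibitem{EG95}
T.~Eiter and G.~Gottlob.
On the computational cost of disjunctive logic programming: Propositional case.
\emph{Annals of Mathematics and Artificial Intelligence} 15, 289--323, 1995.

\bibitem{FPL11}
W.~Faber, G.~Pfeifer, and N.~Leone.
Semantics and complexity of recursive aggregates in answer set programming.
\emph{Artificial Intelligence} 175(1), 278--298, 2011.

\bibitem{Fer11}
P.~Ferraris.
Logic programs with propositional connectives and aggregates.
\emph{ACM Transactions on Computational Logic} 12(4), 2011. arXiv:0812.1462.

\bibitem{GL91}
M.~Gelfond and V.~Lifschitz.
Classical negation in logic programs and disjunctive databases.
\emph{New Generation Computing} 9(3--4), 1991.

\bibitem{GZ14}
M.~Gelfond and Y.~Zhang.
Vicious circle principle and logic programs with aggregates.
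\emph{Theory and Practice of Logic Programming} 14(4--5), 2014. arXiv:1405.3637.

\bibitem{Gol77}
L.~M. Goldschlager.
The monotone and planar circuit value problems are log space complete for P.
\emph{SIGACT News} 9(2), 25--29, 1977.

\bibitem{MT91}
W.~Marek and M.~Truszczy\'nski.
Autoepistemic logic.
\emph{Journal of the ACM} 38(3), 1991.

\bibitem{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3(1), 1--22, 1976.

\bibitem{Tru11}
M.~Truszczy\'nski.
Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs.
\emph{Theory and Practice of Logic Programming} 11(6), 2011. arXiv:1007.2816.

\bibitem{Wra76}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3(1), 23--33, 1976.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:complexity}}

\begin{proof}[Proof of Lemma~\ref{lem:reduct}]
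Suppose that $J$ violates the reduct of $r$.
Then $I \models B(r)$, and $J$ misses $H(r)$ but contains the reduced body.
As $J \subseteq I$, the two sets agree on the domain of every aggregate of $r$.
Hence $J \models B(r)$, and $J$ violates $r$.
Conversely, if $J$ violates an aggregate-free $r$, then $B(r) \subseteq J \subseteq I$, so $r$ is its own reduct.
The last sentence of the lemma follows by applying these implications to all rules and all proper subsets $J$ of a model $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
A program in $\ASP(\tM)$ has a least model, computable in polynomial time: start from $\emptyset$ and, while some rule is violated, add its head atom.
This ends in a model, and by monotonicity of the bodies the current set always lies within every model.

For any $\Pi$, testing $I \models \Pi$ and building $G(\Pi,I)$ take polynomial time.
If a model $I$ is not G-stable, a smaller model of the reduct certifies this, which gives the co-NP bound.
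If $\Pi$ is disjunction-free, the reduct is in $\ASP(-) \subseteq \ASP(\tM)$, and it suffices to test whether its least model is $I$.
If $\Pi$ itself is in $\ASP(\tM)$, its least model is the only possible G-stable model by Lemma~\ref{lem:reduct}, so one such test determines $\GSM(\Pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $\bar Y = \{\bar y \mid y \in Y\}$.
By induction along the circuit,
\[
 \val(S) \text{ is the least model of rules \eqref{r:gate} that includes the set } S \text{ of inputs.} \tag{$\dagger$}
\]
For an interpretation $I$ with $\bot \notin I$, Lemma~\ref{lem:reduct} and Definition~\ref{def:guard} give the following.
\begin{itemize}
\item[(a)] A subset of $I$ satisfies the reduct of \eqref{r:gate}--\eqref{r:forall} if and only if it satisfies these rules themselves.
\item[(b)] $I$ satisfies the rules \eqref{r:exists} for $x$ if and only if it meets $\{x,\bar x\}$.
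In that case their reduct is $x \vee \bar x \leftarrow$ if $T = \tM$.
If $T \neq \tM$, it is the fact $a \leftarrow$ when $I \cap \{x,\bar x\} = \{a\}$, and it is empty when $I$ contains both atoms.
\item[(c)] $I$ satisfies \eqref{r:demand} if and only if $w \in I$.
In that case the reduct of \eqref{r:demand} is empty or $w \leftarrow w$, so every set satisfies it.
\end{itemize}

Let $I$ be a G-stable model.
It omits $\bot$, which is in no head.
By (b), $I$ includes an assignment $\sigma$ to $X$.
By (c) it contains $w$, and so it includes $Y \cup \bar Y$ by \eqref{r:forall}.
Let $\tau$ be any assignment to $Y$, and put $J = \val(\sigma \cup \tau)$.
Then $J \subseteq I$ by $(\dagger)$.
Suppose $w \notin J$.
Then $J \neq I$, and $J$ satisfies \eqref{r:gate}--\eqref{r:forall} and meets every pair $\{x,\bar x\}$.
By (a)--(c), $J$ satisfies the whole reduct, contradicting stability.
Hence $w \in \val(\sigma \cup \tau)$ for all $\tau$, and $\Phi$ is true.

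Conversely, let $\sigma$ witness that $\Phi$ is true, and put $I = \val(\sigma \cup Y \cup \bar Y)$.
Then $\bot \notin I$, and $w \in I$ by $(\dagger)$, so $I$ is a model of \eqref{r:gate}--\eqref{r:demand}.
Let $J \subseteq I$ satisfy the reduct.
Since $I$ contains only one atom of each pair $\{x,\bar x\}$, (b) gives $\sigma \subseteq J$.
By (a), $J$ satisfies \eqref{r:gate}--\eqref{r:forall}.
It thus includes an assignment $\tau$ to $Y$, and $w \in \val(\sigma \cup \tau) \subseteq J$ by $(\dagger)$.
Now \eqref{r:forall} gives $Y \cup \bar Y \subseteq J$, and $(\dagger)$ gives $I \subseteq J$.
Hence $I$ is G-stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherence}]
\emph{Membership.}
Guess a set of head atoms and test it by Lemma~\ref{lem:check}.
This gives $\Sigma^P_2$ in general and NP without disjunction.
The same lemma gives P for $\ASP(\tM)$.
A program in $\ASP(\vee)$, and in particular one in $\ASP(-)$, has the model $\mathcal{U}$ because heads are nonempty.
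It therefore has a minimal model, which is G-stable by Lemma~\ref{lem:reduct}.

\emph{Hardness.}
The program $\Pi_T(\Phi)$ is computable in logarithmic space, so Lemma~\ref{lem:main} yields the following.
\begin{center}
\begin{tabular}{llll}
\toprule
restriction on $\Phi$ & values of $T$ & $\Pi_T(\Phi)$ belongs to & hardness\\
\midrule
none & $\naf,\tC,\tN,\tM$ & $\ASP(\vee,T)$ & $\Sigma^P_2$\\
$Y = \emptyset$ & $\naf,\tC,\tN$ & $\ASP(T)$ & NP\\
$X = Y = \emptyset$ & $\tM$ & $\ASP(\tM)$ & P\\
\bottomrule
\end{tabular}
\end{center}
Every class marked $\Sigma^P_2$, NP or P in the left half of Table~\ref{tab:main} includes a class from the corresponding line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cautious}]
\emph{Membership.}
To refute a query $p$, guess a set of head atoms omitting $p$ and test it by Lemma~\ref{lem:check}.
This gives $\Pi^P_2$ in general and co-NP without disjunction.
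The same lemma gives P for $\ASP(\tM)$.
In $\ASP(\vee)$, Lemma~\ref{lem:reduct} shows that $p$ lies in all G-stable models exactly when it lies in all models, since every model includes a minimal one.
This is a co-NP condition.

\emph{Hardness.}
The atom $\bot$ lies in all G-stable models of $\Pi_T(\Phi)$ exactly when there are none, that is, when $\Phi$ is false.
This gives $\Pi^P_2$-hardness wherever the left half of Table~\ref{tab:main} has $\Sigma^P_2$, and co-NP-hardness wherever it has NP.

For the three remaining classes, let $X = \emptyset$ and keep only rules \eqref{r:gate}--\eqref{r:forall}, which form a program in $\ASP(\vee)$.
By $(\dagger)$, each of its models includes $\val(\tau)$ for some assignment $\tau$ to $Y$, and any $\val(\tau)$ omitting $w$ is itself a model.
Thus $w$ lies in all models, equivalently in all G-stable models, exactly when $\Phi$ is true.
This gives co-NP-hardness for $\ASP(\vee)$.
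If also $Y = \emptyset$, the program is in $\ASP(-)$, which gives P-hardness for $\ASP(-)$ and $\ASP(\tM)$.
\end{proof}

\end{document}
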